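# One Solved Problem per Bit: The Training Cost of Shrinking the Test-Time Budget in Reinforcement Learning with Verifiable Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning with verifiable rewards (RLVR) can spend compute in training to save compute at test time. General guarantees for this exchange require the base policy to succeed occasionally within the target budget. We remove this requirement in a model where each reasoning step is a call to an unknown environment. Suppose that a base solver finds verified answers with $\mu$ calls on average, and let $\Pi$ be any finite class of policies that make $h$ calls. If answers are unique and call outcomes are independent with known laws, then $O_\varepsilon((\mu+h^2)\log|\Pi|)$ training calls suffice to come within $\varepsilon$ of the best policy, at the same test budget $h$. No coverage, anti-concentration or realizability is assumed. We prove a lower bound of $\Omega(\mu\log|\Pi|)$, so the cost is tight for fixed $\varepsilon$ and $h\le\sqrt\mu$. For dependent outcomes, a relative entropy term is added to $\log|\Pi|$, and this term is also necessary. In a realizable online setting, every $O(\log|\Pi|)$ runs of the base solver halve the error bound. Our learners train in a simulator and keep some of the simulated outcomes at deployment.

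## 1. Introduction

RLVR trains a large language model (LLM) on its own verified attempts (Guo et al., 2025). One of its uses is to turn a long search into a short one: problems that the base model solves slowly should be solved quickly after training. Exchanges between training compute and test-time compute have been measured (Jones, 2021), but little is known about their price in general.

Wachi et al. (2026) study this question through the relative budget $\xi=H/\mu$, the ratio of a token budget $H$ to the base policy's mean time-to-solution $\mu$. Their bounds build on Setlur et al. (2025) and scale inversely with the probability that the base policy produces a fast trace. They therefore diverge when the budget is far below $\mu$. Their growth law for $\xi$ also assumes that every iterate has a gamma-distributed time-to-solution.

We ask whether the mean $\mu$ is enough. *If the base policy can solve the problems slowly, how much training does it take to match the best fast policy, even when the base policy is never fast?*

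The obstacle is that a fast policy may take steps that the base policy never takes. Slow traces reveal correct answers, but they do not reveal what another policy would have observed. Running every candidate in a class $\Pi$ has cost proportional to $|\Pi|$. We obtain costs proportional to $d=\log|\Pi|$.

**Training cost in three regimes** (Theorems 5.3 and 5.5). Consider unique answers, independent step outcomes and a test budget $h\le\sqrt\mu$. The effect of a training budget $C$ is then governed by $C/\mu$, the number of problems that it can solve.

- **Deficient** ($C/\mu\ll d$): on some tasks, no learner does much better than guessing.
- **Balanced** ($C/\mu=\Theta(d)$): on every task, any fixed gap to the best policy is attainable, with a constant that depends only on the gap.
- **Ample** ($C/\mu\gg d$): the gap tends to zero.

The number of solved problems does not depend on the speed-up $\mu/h$. We extend the bound to dependent outcomes, and we show that hidden dependence or unreported correct answers can make the cost exponential in $d$.

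**Explicit rates** (Theorem 5.4). A posterior-sampling algorithm attains the supervised rates from $n$ solved problems: $\sqrt{d/n}$ in general and $d/n$ in the realizable case.

**Geometric growth of the relative budget** (Theorem 6.1). In the realizable case, the base solver is needed only when the verifier rejects the current policy. Every $24d+1$ runs of the base solver then double the guaranteed relative budget, until it reaches the limit set by the policy class and the verifier.

## 2. Related Work

**Coverage and the base model barrier.** Guarantees for post-training usually depend on the base probability of a target trace (Foster et al., 2025; Mousavi-Hosseini and Erdogdu, 2026; Rajaraman et al., 2026). Without coverage, the worst-case cost of agnostic policy learning with a generative model is governed by the spanning capacity, which can be as large as $|\Pi|$ (Jia et al., 2023). Our bounds contain neither quantity. They use a slow solver and a simulator instead.

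**Reducing test-time compute.** Kim et al. (2025) and Wei and Kim (2026) prove speed-ups from RL on particular families of reasoning graphs. Blum et al. (2025) count test-time oracle calls, as we do, and show how given prior knowledge reduces them in path finding. We allow arbitrary tasks and policy classes, and we bound the cost of acquiring the knowledge.

**Advice and random oracles.** Presampling (Unruh, 2007; Coretti et al., 2018) replaces advice about a random oracle by fixed oracle values. It gives no way to find the advice with few queries. The distinction between advice that exists and advice that can be found is stressed by Bernstein and Lange (2013). Theorem 5.3 can be read as a constructive counterpart for problems with unique answers.

Several of our tools are known. Alternating between simulated runs and real queries, with the counting argument of Lemma 5.2, comes from black-box separations (Impagliazzo and Rudich, 1989; Mahmoody et al., 2011; see also Hoover et al., 2026). Transferring concentration through a density bound is the max-information argument of Dwork et al. (2015). We also use posterior sampling (Osband et al., 2013) and conditional-gradient updates (Frank and Wolfe, 1956). The new step is to apply generalization bounds inside a hybrid of the real and simulated environments.

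## 3. Preliminaries and Problem Statement

### 3.1 LLM Reasoning as a Sequence of Calls

Let $\mathcal X,\mathcal A,\Sigma,\mathcal Y$ be finite sets of prompts, calls, outcomes and answers. An *environment* is a table $w\in\Sigma^{\mathcal A}$. The call $a$ costs one unit and returns $w(a)$. A call stands for any step whose result is unknown until it is taken, such as a retrieval, a tool invocation or an attempt at a lemma.

The environment is drawn once from a law $P$ and is shared by training and deployment. Prompts are drawn i.i.d. from $\rho$, independently of $w$. They include any sampling seeds.

A *program* $A$ receives a prompt $x$, makes $T_A(x,w)$ adaptive calls, and outputs $A(x,w)$. A *policy* is a program that outputs an answer. We fix a finite class $\Pi$ of at least two policies, each making at most $h\ge1$ calls. A verifier assigns the binary reward $V(x,y,w)$, and the objective is

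$$J(\pi,w)=\mathbb E_{x\sim\rho}\,V(x,\pi(x,w),w).$$

It extends linearly to mixtures of policies. We write $J^\star=\mathbb E_w\max_{\pi\in\Pi}J(\pi,w)$, so the comparator is chosen with full knowledge of $w$.

**Notations.** Logarithms are natural, $d=\log|\Pi|$, and $[n]=\{1,\dots,n\}$. Unless subscripted, expectations cover the environment, the training prompts and the learner's coins.

### 3.2 Training Cost

The learner knows $\Pi$ and a simulator, defined below. It can draw prompts, run a base solver while observing its calls, and make calls of its own. It need not know $\rho$, $V$ or the code of the base solver. It must return a policy, or a mixture of policies, that makes at most $h$ calls. The output need not belong to $\Pi$.

The *training cost* is the total number of real calls. Other computation, including simulation, is free. When all outcomes are known in advance, every policy can be scored offline and the problem reduces to supervised learning. The case of interest is when they are not.

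## 4. The Training Budget Framework

### 4.1 Time to a Verified Answer

**Definition 4.1 (Base solver).** A base solver is a program $B$ whose output $B(x,w)\subseteq\mathcal Y$ is almost surely a set of correct answers, possibly empty. Its mean time is $\mu=\mathbb E\,T_B(x,w)$.

Typically, $B$ samples the base policy, with restarts if needed, and reports what the verifier accepts. Calls made for verification count toward $\mu$ and are observed. A verifier that reads only the prompt and the trace, as in Wachi et al. (2026), needs no extra calls.

Our benchmark credits the answers that the base solver reports:

$$S(\pi,w)=\mathbb P_x[\pi(x,w)\in B(x,w)]\le J(\pi,w),\qquad \mathrm{OPT}=\mathbb E_w\max_{\pi\in\Pi}S(\pi,w).$$

If each prompt has a unique correct answer and $B$ finds it, then $\mathrm{OPT}=J^\star$. If such a solver is stopped at $H=\xi\mu$ calls, Markov's inequality gives $\mathrm{OPT}\ge J^\star-1/\xi$. Nothing is assumed about the probability that $B$ finishes within $h$ calls.

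### 4.2 Simulators and Redundancy

**Definition 4.2 (Simulator and redundancy).** A simulator is a known product law $Q=\prod_{a\in\mathcal A}Q_a$ on environments. The redundancy of the environment is $\Delta=\mathrm{KL}(P\,\|\,Q)$.

The case $\Delta=0$ contains the idealization behind the gamma model of Wachi et al. (2026). If outcomes are i.i.d. Bernoulli and $B$ tries new calls until a fixed number succeed, then its time is negative binomial, up to truncation. We allow prompts to share calls in any way, and we allow answers to be arbitrary functions of the outcomes.

## 5. Sub-optimality Gap at Different Training Budgets

### 5.1 A Coverage-Free Upper Bound

Fix a batch $x_1,\dots,x_n$ on which $B$ has been run. The *cache* $K$ lists all real calls made so far, with their outcomes. Let $Q_K$ be $Q$ conditioned on the cache. It is again a product law.

A *transcript* $\phi$ of a policy $\pi$ lists the calls and outcomes from running $\pi$ on the whole batch in some environment. We identify $\phi$ with the set of environments that agree with it. The transcripts of a fixed policy partition $\Sigma^{\mathcal A}$.

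Let $w^\phi$ be $w$ with the entries listed in $\phi$ overwritten by their values in $\phi$. The *patched policy* $\pi^\phi$ runs $\pi$, answers the listed calls from $\phi$, and makes all other calls for real. It makes at most $h$ calls and satisfies

$$\pi^\phi(x,w)=\pi(x,w^\phi).$$

Our learners work in *rounds*. In each round, the learner:

1. uses its own coins to draw a policy $\pi$ and one of its transcripts $\phi$, with $Q_K(\phi)>0$;
2. proposes $\pi^\phi$;
3. *replays* $\phi$, by making its at most $nh$ calls for real and caching the results.

We call $\tilde w=w^\phi$ the *hybrid environment* of the round. The round is *$\Lambda$-bounded* if, given the history, each pair $(\pi,\phi)$ is drawn with probability at most $\alpha_\pi Q_K(\phi)$, where $\alpha_\pi\ge0$ and $\sum_\pi\alpha_\pi\le\Lambda$.

**Lemma 5.1 (Hybrid environments are nearly typical).** Let $P=Q$. Given the history before a $\Lambda$-bounded round, $w$ has law $Q_K$, and the law of $\tilde w$ is pointwise at most $\Lambda Q_K$.

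**Lemma 5.2 (Replay limits interference).** Fix $w$ and any realization of $R$ rounds, with hybrid environments $\tilde w_1,\dots,\tilde w_R$. For every program $A$ and prompt $x$, at most $T_A(x,w)$ rounds have $A(x,\tilde w_r)\ne A(x,w)$.

A patch has enough entries to memorize the batch, so counting parameters cannot show that $\pi^\phi$ generalizes. Lemma 5.1 shows instead that uniform convergence over $\Pi$ remains valid in the hybrid environment, at an additive cost of $\log\Lambda$ in complexity. Lemma 5.2 carries the conclusion back to the real environment.

**Theorem 5.3 (Training cost).** Let $\varepsilon\in(0,1)$, and suppose that $B$ reports at most $\ell\ge1$ answers. Given $\Pi$, $Q$, $\varepsilon$, $\ell$ and an upper bound $\Delta$ on the redundancy, a learner can return a mixture $\hat\pi$ of $h$-call policies with

$$\mathbb E\,J(\hat\pi,w)\ge\mathrm{OPT}-\varepsilon.$$

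It runs $B$ at most $\mathrm{poly}(\ell/\varepsilon)(d+\Delta)$ times, and its expected training cost is at most

$$\mathrm{poly}(\ell/\varepsilon)\,(d+\Delta)\,(\mu+h^2).$$

The proof is in Appendix A.2. The learner moves a mixture toward the best policy in $L^2$. This requires Lemma 5.2 only for short programs, so the number of rounds does not depend on $\mu$. Remark A.2 shows that the simulator need only be accurate to relative error $\mathrm{poly}(\varepsilon/\ell)/h$ per call.

For an interpretation, take $\Delta=0$ and unique answers that $B$ always finds. Let $\Pi$ contain all parameter settings of a model with $s$ bits. The comparator may then come from any training procedure, including one that reads the entire environment. Theorem 5.3 matches it with $O_\varepsilon(s)$ solved problems and $O_\varepsilon(sh^2)$ further calls.

### 5.2 Concrete Analysis with Posterior Sampling

When $P=Q$, a simple algorithm gives explicit rates. It needs one empirical maximization per round.

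> **Algorithm 1.** Run $B$ on $n$ fresh prompts. Then repeat the following $R$ times.
>
> 1. Draw a simulated environment $w'\sim Q_K$.
> 2. Choose $\pi\in\Pi$ to maximize the number of $i$ with $\pi(x_i,w')\in B(x_i,w)$.
> 3. Let $\phi$ be the transcript of $\pi$ in $w'$. Propose $\pi^\phi$ and replay $\phi$.
>
> Return the proposal $\hat\pi$ of a uniformly random round.

**Theorem 5.4 (Supervised rates).** Let $P=Q$. Algorithm 1 has expected cost at most $n(\mu+hR)$ and satisfies the following bounds.

1. For every base solver,
$$\mathrm{OPT}-\mathbb E\,J(\hat\pi,w)\le\sqrt{\frac dn}+\frac\mu R.$$
2. If $B$ reports at most one answer,
$$1-\mathbb E\,J(\hat\pi,w)\le5(1-\mathrm{OPT})+\frac{6d}{n}+\frac{3h}{R}.$$

The proof is in Appendix A.3. The batch does not depend on $h$, so the same solved problems can be used for every test budget.

### 5.3 Lower Bounds

The following bounds hold even if the learner knows everything except $w$.

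**Theorem 5.5 (Lower bounds).** Let $m\ge1$, $N\ge4$ and $1\le h\le\mu/2$ be integers. In each case below there is an instance whose base solver always returns one correct answer after exactly $\mu$ calls, and the stated bound holds for every learner that makes at most $C$ calls.

1. *(Model size.)* Answers are unique, $\Delta=0$, $|\Pi|=2^m$ and $J^\star=1$, but
$$\mathbb E J\le\frac12+\frac{C}{m\mu}.$$
2. *(Redundancy.)* Answers are unique, $\Delta\le m\log2$, $|\Pi|=N$ and $J^\star=1$, but
$$\mathbb E J\le\frac12+\frac{C}{m\mu}+\frac{C+h}{N}.$$
3. *(Unreported answers.)* We have $\Delta=0$, $|\Pi|=N$ and $J^\star\ge0.98$, but
$$\mathbb E J\le\frac12+\frac{5(C+h+1)}N.$$
4. *(No patches.)* Answers are unique, $\Delta=0$, $|\Pi|=N$ and $J^\star\ge0.98$. If the output must be a mixture of members of $\Pi$, then $\mathbb E J\le4(C+1)/N$.

The proof is in Appendix A.4. A learner with expected cost $C$ can be stopped after $8C$ calls at a loss of at most $1/8$, so these bounds also constrain expected cost.

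Part 1 and Theorem 5.3 show that the worst-case cost is $\Theta(d\mu)$ when $\Delta=0$, answers are unique, $h\le\sqrt\mu$ and $\varepsilon\le1/4$ is fixed. Part 2 shows that the term $\Delta\mu$ is necessary until it reaches the order of $|\Pi|$. Part 3 shows that $\mathrm{OPT}$ cannot be replaced by $J^\star$ when answers are not unique. Part 4 shows that staying inside $\Pi$ can be exponentially more expensive than patching.

## 6. Dynamics of Online RL

Binary rewards let the learner reserve the base solver for prompts on which it is needed. Let $\hat\pi_0\in\Pi$ be arbitrary. Given $\hat\pi_i$, define a solver $B_i$ that runs $\hat\pi_i$, returns its answer if the verifier accepts, and otherwise runs $B$.

Iteration $i\ge1$ keeps the cache and obtains $\hat\pi_i$ by running Algorithm 1 with solver $B_{i-1}$ and

$$n_i=\lceil12d\,2^i\rceil,\qquad R_i=6h\,2^i.$$

**Theorem 6.1 (Geometric relative budget growth).** Let $P=Q$ and $J^\star=1$. Suppose that answers are unique, that $B$ always finds the answer within $H$ calls, and that the learner can run the verifier as a program with at most $v$ calls. Then $\mathbb E\,J(\hat\pi_i,w)\ge1-2^{-i}$, and

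$$\xi_i:=\frac{H}{\mathbb E\,T_{B_i}}\ \ge\ \frac12\min\left\{2^i,\frac{H}{h+v}\right\}.$$

Iteration $i$ runs $B$ at most $24d+1$ times in expectation. It makes $O(d\,2^iv+d\,4^ih^2)$ other calls, a bound independent of $H$.

The proof is in Appendix B. Wachi et al. (2026) obtain linear growth with $\widetilde\Theta(\xi_i^2)$ rollouts per iteration under their gamma model. The two models differ, and neither theorem implies the other. Here the growth follows from the existence of a fast policy, with no distributional assumption on the iterates.

## 7. Conclusion and Future Work

For tasks with unique answers and independent step outcomes, a slow solver can replace coverage of fast traces. Matching the best fast policy takes a number of solved problems proportional to the description length of the model. For large speed-ups, the worst-case training cost is this length times the mean time-to-solution.

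Our results count calls and assume that optimization in the simulator is free. They do not analyze policy gradient methods. We do not know whether the $h^2$ term can be reduced, and we have not optimized the large polynomial in $1/\varepsilon$ in Theorem 5.3. It is also open whether patches can always be compressed to the size of the original model.

## A. Proofs from Section 5

Throughout, $\omega$ denotes a generic environment. The policy $\pi^\star\in\Pi$ maximizes $S(\cdot,w)$ in the real environment, with ties broken in a fixed order. It depends only on $w$.

### A.1 Preliminary Lemmas

**Proof of Lemma 5.1.** Fix the prompts and the learner's past coins. The learner, together with its runs of $B$, is then a decision tree querying $w$. A given history therefore occurs exactly when $w$ agrees with its cache. Hence $w\sim Q_K$ given the history, and $w$ is conditionally independent of the next draw $(\pi,\phi)$.

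Since $Q_K$ is a product law, overwriting a sample from it by a fixed $\phi$ gives a sample from $Q_K(\cdot\mid\phi)$. Thus, given the history,

$$\mathbb P[\tilde w=\omega]\le\sum_{\pi}\sum_{\phi:\,Q_K(\phi)>0}\alpha_\pi Q_K(\phi)\,\frac{Q_K(\omega)\mathbf 1\{\omega\in\phi\}}{Q_K(\phi)}\le\Lambda Q_K(\omega).$$

The last step holds because $\omega$ lies in exactly one transcript of each policy. ∎

In particular, when $P=Q$, every nonnegative function $\Psi$ determined by the history before the round satisfies

$$\mathbb E\,\Psi(\tilde w)\le\Lambda\,\mathbb E\,\Psi(w).\tag{1}$$

**Proof of Lemma 5.2.** Let $F_r$ be the set of calls listed in the transcript of round $r$ that were not cached before that round. The transcript agrees with the cache, so $\tilde w_r$ and $w$ agree outside $F_r$. Replay caches $F_r$, so the sets $F_r$ are pairwise disjoint.

If the run of $A$ on $(x,w)$ avoids $F_r$, then its run on $(x,\tilde w_r)$ is identical. A run with $T_A(x,w)$ calls meets at most that many disjoint sets. ∎

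The lemma holds for all programs and prompts simultaneously. It therefore applies to $\pi^\star$ and to the training prompts.

Write $\mathbb P_P$ and $\mathbb P_Q$ for the laws of the whole experiment when $w\sim P$ and $w\sim Q$, respectively.

**Lemma A.1.** Let $\eta\in(0,1)$. If $\mathbb P_Q(\mathcal E)\le\eta e^{-1-\Delta/\eta}$, then $\mathbb P_P(\mathcal E)\le\eta$.

**Proof.** Let $p=\mathbb P_P(\mathcal E)$ and $q=\mathbb P_Q(\mathcal E)$. The prompts and coins have the same law in both experiments. Data processing and $(1-p)\log(1-p)\ge-p$ give $\Delta\ge p\log(p/q)-p$. If $p>\eta$, the right side exceeds $p\Delta/\eta\ge\Delta$, a contradiction. ∎

### A.2 Proof of Theorem 5.3

**Notation.** Identify an answer with a unit vector in $\mathbb R^{\mathcal Y}$, and the output of a mixture with a probability vector. Let $b(x,\omega)$ be the indicator vector of $B(x,\omega)$. For the current batch, put

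$$\langle f,g\rangle_\omega=\mathbb E_x\langle f(x,\omega),g(x,\omega)\rangle,\qquad \langle f,g\rangle_{n,\omega}=\frac1n\sum_{i=1}^n\langle f(x_i,\omega),g(x_i,\omega)\rangle.$$

Arrays in $(\mathbb R^{\mathcal Y})^n$ carry the same normalized inner product, with norm $\|\cdot\|_n$. We have $S(u,w)=\langle b,u\rangle_w$. A difference of two probability vectors has squared norm at most $2$.

Set

$$\theta=\frac{\varepsilon^2}{16\ell},\qquad\gamma=\frac{\varepsilon\theta}{80},\qquad M=\lceil\gamma^{-2}\rceil,\qquad R=\left\lceil\frac{(M+1)h}{\gamma}\right\rceil,\qquad\eta=\frac\gamma M,$$

$$\delta=\eta e^{-1-\Delta/\eta},\qquad\lambda=\frac{\delta}{3|\Pi|},\qquad n=\left\lceil\frac8{\gamma^2}\log\frac{18|\Pi|^3}{\delta^2}\right\rceil.$$

**The learner.** Start from any $u_0\in\Pi$. In epoch $j=0,\dots,M-1$, draw $n$ fresh prompts, and run $B$ and every component of the mixture $u_j$ on each. Then perform $R$ rounds as follows.

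Given the current cache $K$, let $G_\pi$ be the set of environments $\omega$ that agree with $K$ and satisfy

$$\langle b,\pi-u_j\rangle_{n,\omega}\ge\varepsilon/4.$$

The learner can compute $G_\pi$, since the cache fixes $b$ and $u_j$ on the batch. Call $(\pi,E)$ *admissible* if $E\subseteq G_\pi$ and $Q_K(E)\ge\lambda$.

If no pair is admissible, the round is *idle*. It proposes $u_j$ and makes no calls, and we set $\tilde w=w$. Otherwise the round is *active*. Associate to each admissible pair the array

$$z(\pi,E)=\mathbb E_{\omega\sim Q_K(\cdot\mid E)}\big[\big((\pi-u_j)(x_i,\omega)\big)_{i\in[n]}\big].$$

Let $p$ be the point of least norm in the convex hull of these finitely many arrays. Write $p$ as a convex combination of them, and draw $(\pi,E)$ according to its weights. Draw $w'\sim Q_K(\cdot\mid E)$, and let $\phi$ be the transcript of $\pi$ in $w'$. Propose $\pi^\phi$ and replay $\phi$. Since $Q_K(\phi\mid E)\le Q_K(\phi)/\lambda$, an active round is $(1/\lambda)$-bounded.

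After all $R$ rounds, select one uniformly at random, call its proposal $g_j$, and set

$$u_{j+1}=(1-\gamma)u_j+\gamma g_j.$$

Finally, return the $u_j$ with $j<M$ that has the largest score $\langle b,u_j\rangle_{n,w}$ on the batch of its own epoch.

Each such $u_j$ has at most $M$ components. The learner therefore makes $Mn$ runs of $B$ and at most $Mnh(M+R)$ other calls. Since $n\le\mathrm{poly}(\ell/\varepsilon)(d+\Delta)$, this gives the stated cost.

**Step 1: the direction $p$.** In an active round, every array $z(\pi,E)$ has inner product at least $\varepsilon/4$ with $b$, and hence so does $p$. Since $\|b\|_n^2\le\ell$, Cauchy–Schwarz gives $\|p\|_n^2\ge\theta$.

Define $U_\pi=G_\pi$ in an idle round. In an active round, define

$$U_\pi=\{\omega\in G_\pi:\langle p,\pi-u_j\rangle_{n,\omega}<\|p\|_n^2\}.$$

We claim that $Q_K(U_\pi)<\lambda$. Otherwise $(\pi,U_\pi)$ would be admissible, which is impossible in an idle round. In an active round, its array would satisfy $\langle p,z\rangle_n<\|p\|_n^2$. Moving slightly from $p$ toward $z$ would then decrease the norm, contradicting the choice of $p$.

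**Step 2: exceptional events.** For epoch $j$ and its selected round, consider three events.

- (E1) Some $f\in\Pi\cup\{u_j\}$ has $|\langle b,f\rangle_{n,w}-\langle b,f\rangle_w|>\gamma$.
- (E2) Some $\pi\in\Pi$ has $w\in U_\pi$.
- (E3) The round is active, and some $\pi,\pi'\in\Pi$ have
$$\big|\langle\pi-u_j,\pi'-u_j\rangle_{n,\tilde w}-\langle\pi-u_j,\pi'-u_j\rangle_{\tilde w}\big|>\gamma.$$

We bound them under $\mathbb P_Q$ for each fixed round, which also bounds them for the selected round. The batch is independent of $(w,u_j)$. Hoeffding's inequality therefore bounds the probability of (E1) by $2(|\Pi|+1)e^{-2n\gamma^2}\le\delta/3$. By Step 1, and since $w\sim Q_K$ given the history, (E2) has probability at most $|\Pi|\lambda=\delta/3$.

The summands in (E3) lie in $[-2,2]$. With $w$ in place of $\tilde w$, the deviation has probability at most $2|\Pi|^2e^{-n\gamma^2/8}$. The set of environments with such a deviation is determined by the history before the round, and so is whether the round is active. By (1), the probability of (E3) is at most $2|\Pi|^2e^{-n\gamma^2/8}/\lambda\le\delta/3$.

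By Lemma A.1, the union of the three events has $\mathbb P_P$-probability at most $\eta$. The rest of the proof is under $\mathbb P_P$.

**Step 3: empirical progress is real progress.** Define

$$X_j=\langle g_j-u_j,\pi^\star-u_j\rangle_w,\qquad Y_j=\langle g_j-u_j,\pi^\star-u_j\rangle_{n,w}.$$

Both vanish if the selected round is idle. Otherwise $g_j(x,w)=\pi(x,\tilde w)$, where $\pi$ is the policy drawn in that round.

Call a prompt *disturbed* if $\pi^\star$ or some component of $u_j$ answers it differently in $w$ and in $\tilde w$. These programs make at most $(M+1)h$ calls in total. By Lemma 5.2, the expected fraction of disturbed prompts is at most $(M+1)h/R\le\gamma$, both under $\rho$ and in the batch.

On an undisturbed prompt, the integrand of $X_j$ and $Y_j$ equals

$$\big\langle(\pi-u_j)(x,\tilde w),(\pi^\star-u_j)(x,\tilde w)\big\rangle.$$

On a disturbed prompt it differs from this by at most $4$. The population and batch means of the displayed quantity differ by at most $\gamma$ outside (E3), and always by at most $4$. Hence

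$$\mathbb E|X_j-Y_j|\le8\gamma+\gamma+4\eta\le13\gamma.\tag{2}$$

**Step 4: progress while the gap is large.** Let $I_j$ indicate that $S(u_i,w)<S(\pi^\star,w)-\varepsilon/2$ for all $i\le j$. Condition on $w$, the index of the selected round, and the history before its draw. These determine $I_j$, (E1) and (E2).

In an active round, the answers of $g_j$ on the batch are those of $\pi$ in $w'$. The conditional mean of $Y_j$ is therefore $\langle p,\pi^\star-u_j\rangle_{n,w}$.

Suppose that $I_j=1$ and that neither (E1) nor (E2) occurs. Then $w\in G_{\pi^\star}$, because $\varepsilon/2-2\gamma\ge\varepsilon/4$. Also $w\notin U_{\pi^\star}$. So the round is active, and the conditional mean of $Y_j$ is at least $\|p\|_n^2\ge\theta$.

Since $Y_j\ge-2$ always, we get $\mathbb E[I_jY_j]\ge\theta\,\mathbb P[I_j=1]-3\eta$. Together with (2), this gives

$$\mathbb E[I_jX_j]\ge\theta\,\mathbb P[I_j=1]-16\gamma.\tag{3}$$

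**Step 5: the potential.** Let $\Phi_j=\|u_j-\pi^\star\|_w^2\in[0,2]$. Expanding the update gives

$$\Phi_{j+1}\le\Phi_j-2\gamma X_j+2\gamma^2.$$

The sequence $I_j$ is nonincreasing, so telescoping yields

$$\sum_{j<M}I_jX_j\le\frac1\gamma+M\gamma\le2M\gamma.$$

Taking expectations and using (3), we obtain $\mathbb P[I_{M-1}=1]\le18\gamma/\theta<\varepsilon/4$.

If $I_{M-1}=0$ and (E1) occurs in no epoch, the returned mixture satisfies $S(\hat\pi,w)\ge S(\pi^\star,w)-\varepsilon/2-2\gamma$. In all other cases the gap is at most $1$. Since $J\ge S$,

$$\mathrm{OPT}-\mathbb E\,J(\hat\pi,w)\le\frac\varepsilon2+2\gamma+\frac\varepsilon4+M\eta\le\varepsilon.\qquad∎$$

**Remark A.2 (Approximate simulators).** Suppose that the learner knows only a product law $Q'$ with $e^{-\kappa}Q_a\le Q'_a\le e^\kappa Q_a$ for every $a$, where $\kappa h\le\gamma^2/32$. Double $n$, put $L=e^{n\gamma^2/32}$, and run the learner with $Q'$ and $\lambda=\delta/(3|\Pi|L)$.

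The probabilities of a transcript under $Q_K$ and $Q'_K$ differ by a factor of at most $L$. Among environments that agree with the cache, $U_\pi$ is a union of transcripts. Thus $Q_K(U_\pi)\le L\lambda$, and active rounds are $(L/\lambda)$-bounded. Under $\mathbb P_Q$, event (E2) still has probability at most $\delta/3$, and (E3) has probability at most $6|\Pi|^3e^{-n\gamma^2/16}/\delta\le\delta/3$. The rest of the proof is unchanged.

### A.3 Proof of Theorem 5.4

The cost bound is immediate. A round draws $(\pi,\phi)$ only if $w'\in\phi$, so every round is $|\Pi|$-bounded. Let $\pi$, $w'$ and $\tilde w$ belong to the returned round, and define

$$\widehat S(\pi',\omega)=\frac1n\sum_{i=1}^n\mathbf 1\{\pi'(x_i,\omega)\in B(x_i,\omega)\}.$$

The environments $w$, $w'$ and $\tilde w$ agree with the cache, so they give the same sets $B(x_i,\cdot)$. The policy $\pi$ has the same transcript in $w'$ and $\tilde w$. Also, $w'$ and $w$ have the same law given the history. Therefore

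$$\mathbb E\,\widehat S(\pi,\tilde w)=\mathbb E\max_{\pi'}\widehat S(\pi',w')=\mathbb E\max_{\pi'}\widehat S(\pi',w)\ge\mathbb E\,\widehat S(\pi^\star,w)=\mathrm{OPT}.\tag{4}$$

**Part 1.** Put $\psi(\omega)=\max_{\pi'}[\widehat S(\pi',\omega)-S(\pi',\omega)]$. The batch is independent of $w$, so Hoeffding's lemma gives $\mathbb E e^{t\psi(w)}\le|\Pi|e^{t^2/(8n)}$ for $t>0$. By (1) and Jensen's inequality, with $t=4\sqrt{nd}$,

$$\mathbb E\,\psi(\tilde w)\le\frac{2d}{t}+\frac{t}{8n}=\sqrt{\frac dn}.$$

With (4), this gives $\mathbb E\,S(\pi,\tilde w)\ge\mathrm{OPT}-\sqrt{d/n}$. Since $\hat\pi(x,w)=\pi(x,\tilde w)$,

$$J(\hat\pi,w)\ge S(\pi,\tilde w)-\mathbb P_x[B(x,\tilde w)\ne B(x,w)].$$

By Lemma 5.2, the last probability has expectation at most $\mu/R$.

**Part 2.** Let $\beta=1-\mathrm{OPT}$. Let $D(\pi_1,\pi_2,\omega)$ be the probability under $\rho$ that two policies disagree in $\omega$, and let $\widehat D$ be its empirical version. For fixed arguments,

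$$\mathbb E e^{-n\widehat D}\le e^{-(1-1/e)nD}\le e^{-nD/2}.$$

Summing over pairs of policies, applying (1), and using Jensen's inequality gives

$$\mathbb E\max_{\pi_1,\pi_2}\Big[\tfrac12D(\pi_1,\pi_2,\tilde w)-\widehat D(\pi_1,\pi_2,\tilde w)\Big]\le\frac{3d}n.\tag{5}$$

Since $B$ reports at most one answer, $\pi$ and $\pi^\star$ can disagree at $(x_i,\tilde w)$ only if one of the following holds:

- $\pi(x_i,\tilde w)\notin B(x_i,w)$;
- $\pi^\star(x_i,w)\notin B(x_i,w)$;
- $\pi^\star(x_i,\tilde w)\ne\pi^\star(x_i,w)$.

By (4) and Lemma 5.2, $\mathbb E\,\widehat D(\pi,\pi^\star,\tilde w)\le2\beta+h/R$. By (5),

$$\mathbb E\,D(\pi,\pi^\star,\tilde w)\le4\beta+\frac{2h}R+\frac{6d}n.$$

On a fresh prompt, $\hat\pi$ is correct whenever $\pi(x,\tilde w)=\pi^\star(x,\tilde w)=\pi^\star(x,w)\in B(x,w)$. The last display bounds the probability that the first equality fails. The second fails with probability at most $h/R$, and the membership fails with probability $\beta$. Adding these bounds proves the claim. ∎

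### A.4 Proof of Theorem 5.5

**Part 1.** Let $\rho$ be uniform on $[m]$, and give each prompt its own block of $\mu$ independent uniform bits. The correct answer is the parity of the block, which $B$ computes by reading it. Let $\Pi$ contain all $2^m$ tables from prompts to bits. Then $J^\star=1$.

During training, at most $2C/\mu$ blocks have $\mu/2$ or more of their bits read. Since $h\le\mu/2$, the block of the test prompt is completely read, across training and deployment, with probability at most $2C/(m\mu)$. If it is not completely read, its parity is uniform given everything observed. Hence

$$\mathbb P[\text{the output is the parity}]\le\frac12+\frac{C}{m\mu}.\tag{6}$$

This argument is unaffected by adding calls whose outcomes are independent of the blocks.

**Part 2.** Add $N$ tables with $m$ bits each, and let all bits be independent and uniform under $Q$. To sample from $P$, draw $w_0\sim Q$ and an independent uniform $k\in[N]$, and overwrite table $k$ with the $m$ parities. Policy $j\in[N]$ outputs entry $x$ of table $j$, so $J^\star=1$.

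The law $P$ is a mixture of versions of $Q$ conditioned on events of probability $2^{-m}$. Hence $P\le2^mQ$ and $\Delta\le m\log2$.

Couple training and deployment in $w$ with the same procedure in $w_0$. The two runs coincide unless the run in $w_0$ reads table $k$. That run is independent of $k$ and makes at most $C+h$ calls, so this has probability at most $(C+h)/N$. The parities are the same in both environments, and (6) applies in $w_0$.

**Part 3.** Take $m=N$ parity blocks and add $N$ independent *keys*, each equal to $1$ with probability $4/N$. The verifier accepts the parity. It also accepts the name of any key equal to $1$. The base solver reports only the parity, and $\Pi$ contains the $N$ constant policies that name a key. Then $J^\star\ge1-e^{-4}\ge0.98$.

Treat the key named in the output, if any, as one more call. Among $C+h+1$ adaptive calls, a key equal to $1$ is found with probability at most $4(C+h+1)/N$. Adding (6) gives the bound.

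**Part 4.** Use the same keys, and let the only correct answer always be $1$. The base solver reports it after $\mu$ dummy calls. Policy $j$ reads key $j$ and outputs its value, so $J^\star\ge1-e^{-4}$. A mixture succeeds only if its sampled component reads a key equal to $1$. Counting this read as one more call, the probability is at most $4(C+1)/N$. ∎

## B. Proofs from Section 6

**Proof of Theorem 6.1.** Condition on the history before iteration $i$. The environment then has a product law $Q_K$, and $B_{i-1}$ is a fixed program that returns the unique correct answer. Since $J^\star=1$, almost every environment has a perfect policy in $\Pi$. Thus $\mathrm{OPT}=1$ for the conditional instance. Part 2 of Theorem 5.4 gives

$$1-\mathbb E\,J(\hat\pi_i,w)\le\frac{6d}{n_i}+\frac{3h}{R_i}\le2^{-i}.$$

The bound $2^{-i}$ also holds trivially for $i=0$.

The solver $B_i$ runs $B$ only when $\hat\pi_i$ is wrong. Hence $\mathbb E\,T_{B_i}\le h+v+2^{-i}H$, which gives the bound on $\xi_i$.

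The prompts of iteration $i$ are independent of $(\hat\pi_{i-1},w)$. The expected number of runs of $B$ is therefore at most $n_i2^{-(i-1)}\le24d+1$. The remaining calls come from running and verifying $\hat\pi_{i-1}$ and from replay. Their number is at most

$$n_i(h+v+hR_i)=O(d\,2^iv+d\,4^ih^2).\qquad∎$$
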